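\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Noise thresholds for the weak locking capacity}\\
\textbf{of a quantum channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak locking capacity of a quantum channel is the best rate for sending
messages that look random to every measurement of the channel's environment,
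given a secret key of sublinear length. Guha \textit{et al}.\ bounded it by a
regularized difference of Holevo and accessible information, and Winter showed
that it can be positive when the private capacity is zero. This paper proves a
new upper bound for every finite-dimensional channel, in terms of the private
capacity against an eavesdropper who loses a random fraction $\delta$ of her
systems. If that capacity vanishes for some $\delta>0$, then a measurement of
the environment reveals all but a sublinear part of any reliably transmitted
message. With security averaged over the eavesdropper's outcomes, it follows
that almost every finite-dimensional channel has positive weak locking capacity
if and only if it has positive private capacity. The weak locking capacity of
the erasure channel is zero for every erasure probability above $1/2$, although
in prime dimensions the earlier bound is within one bit of the classical
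capacity. Combined with known examples, our bound also shows that the weak
locking capacity is discontinuous and can be superactivated. Finally, we treat
the pure-loss bosonic channel under any finite constraint on the mean photon
number. Its weak locking capacity is zero for every transmissivity below $1/2$,
and its strong locking capacity with coherent-state encodings is zero for every
transmissivity below $1$.
\end{abstract}

\section{Introduction}

A classical cipher that hides a message from an unbounded adversary needs a key
as long as the message \cite{S49}. Quantum ciphers escape this restriction if
they are only required to hide the message from measurements. This is the
\textit{locking effect} \cite{DHLST04}. Over a noiseless channel, a key of
negligible length locks a uniformly random message \cite{HLSW04,FHS13}, and
Lloyd proposed building optical ciphers on this fact \cite{L13}.

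Noise makes the problem harder, because the redundancy that protects a message
is also available to the adversary. Guha, Hayden, Krovi, Lloyd, Lupo, Shapiro,
Takeoka, and Wilde introduced the \textit{locking capacities} of a channel to
study this conflict \cite{G14}. Their main converse theorem bounds the weak
locking capacity by the regularization of the receiver's Holevo information
minus the environment's accessible information. They deduced that
entanglement-breaking channels cannot lock at a positive rate, and they bounded
the rates of coherent-state encodings. They asked whether their bound is
achievable, what the capacities of the erasure and depolarizing channels are,
and whether locking capacity is additive.

Later work suggested that locking tolerates far more noise than private
communication does. Winter found symmetric channels with zero private capacity
and positive weak locking capacity \cite{W17}. He expected the same of a family
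of channels in which the environment receives several copies of the output, and
he asked for lower bounds for the pure-loss bosonic channel. Lupo and Lloyd gave
protocols with rates close to the classical capacity \cite{LL14,LL15}. Those
protocols consume key at a positive rate, which can be replenished if the
eavesdropper has to measure within a limited time.

Here we show that, against an eavesdropper with unrestricted quantum memory,
locking with a sublinear key ends at the same noise threshold as private
communication. For finite-dimensional channels it can survive at the threshold,
as in Winter's examples, but any further erasure or depolarization destroys it.

\section{Summary of results}

Section~\ref{sec:review} recalls the definition of the weak locking capacity
$L_W$ and its known relations to the private capacity $P$.
Section~\ref{sec:main} proves our main result, Theorem~\ref{thm:main}. For every
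finite-dimensional channel and every $\delta\in(0,1)$, the locking rate
achievable with key rate $\kappa$ is at most
\[
\frac{c}{\ln\ln\bigl(3+1/(P_\delta+\kappa)\bigr)} .
\]
Here $P_\delta$ is the private capacity against an environment that is erased
with probability $\delta$, and $c$ depends only on $\delta$ and the dimensions.
The bound is informative when $P_\delta+\kappa$ is small, and it is zero when
$P_\delta+\kappa=0$. For channels with large private capacity the bound of
Ref.~\cite{G14} remains the useful one. The theorem has the following
consequences in finite dimensions.

\begin{enumerate}
\item The channels with $P=0<L_W$ form a nowhere dense set of measure zero.

\item The erasure channel has $L_W=0$ for every erasure probability $p>1/2$, and
this threshold is exact. The bound of Ref.~\cite{G14} is therefore not
achievable in general, and it can exceed the capacity by an arbitrarily large
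amount.

\item The capacity $L_W$ is discontinuous. Moreover, using an example of Zhu and
Wang \cite{ZW26}, there are two channels with $L_W=0$ whose tensor product has
$L_W>0$.
\end{enumerate}

Section~\ref{sec:bosonic} treats bosonic channels with a finite mean photon
number. No encoding locks at a positive rate with a sublinear key if the
eavesdropper collects more of the light than the receiver does.

These results come from one attack. If Eve could decode with a short key even
after losing part of what she holds, then the marginal value to her of any one
system is small. A suitable pretty good measurement is then gentle on most
individual channel uses, even though it may change the global state completely.
Afterwards the state still looks locally like an output of the channel, so Eve
still has at least as much information as Bob, whose systems she has not
touched. She can therefore measure again. Each round lowers her entropy by the
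information that remains locked, and so little remains after a number of rounds
that does not grow with the block length.

\section{Notation}

Logarithms are natural. We write $H(D|Z)$ for conditional von Neumann entropy,
$I(X;D|Z)$ for conditional mutual information, and $h_2$ for binary entropy. The
registers $X,Y,M,K$ are classical and finite. The accessible information
$I_{\mathrm{acc}}(X;E)$ is the supremum of $I(X;Y)$ over measurements of $E$
with outcome $Y$. For $S\subseteq\{1,\dots,n\}$, the system $G_S$ consists of
the systems $G_i$ with $i\in S$.

A channel $\cN$ from $A$ to $B$ has an isometric extension from $A$ to $BE$,
where $E$ is the environment. The erasure channel is
$\cE_p(\rho)=(1-p)\rho+p\Tr\{\rho\}\proj{\bot}$, with $\ket{\bot}$ orthogonal to
the input space. A bosonic mode with mean photon number $N$ has entropy at most
$g(N)=(N+1)\ln(N+1)-N\ln N$. Finally, set
\[
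f(t)\equiv\frac{1}{\ln\ln(3+1/t)}\quad(t>0),\qquad f(0)\equiv0 .
\]
This function is continuous and increasing on $[0,\infty)$.

\section{Review of the locking capacity}\label{sec:review}

\begin{definition}[Locking protocol]\label{def:protocol}
Let $M$ be uniform on $e^{nR}$ messages, and let $K$ be an independent uniform
key with values in $\mathcal K$. An $(n,R,\varepsilon)$ weak locking protocol for
$\cN$ consists of states $\rho_{m,k}$ on $A^n$ and a decoder with the following
properties.
\begin{enumerate}
\item Bob recovers $M$ from $B^n$ and $K$ with error probability at most
$\varepsilon$.
\item For every measurement of $E^n$, with outcome $Y$,
\begin{equation}\label{eq:security}
\sum_{m,y}\bigl|p_{MY}(m,y)-p_M(m)p_Y(y)\bigr|\le\varepsilon .
\end{equation}
\end{enumerate}
The protocol is a strong locking protocol if \eqref{eq:security} holds for every
measurement of $A^n$.
\end{definition}

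\begin{definition}[Locking capacity]
$L_W(\cN,\kappa)$ is the supremum of the limiting rates of sequences of weak
locking protocols with $n\to\infty$, $\varepsilon\to0$, and
$\limsup\frac1n\ln|\mathcal K|\le\kappa$. The weak locking capacity is
$L_W(\cN)\equiv L_W(\cN,0)$. The strong locking capacity is defined in the same
way from strong locking protocols.
\end{definition}

\begin{remark}
Condition \eqref{eq:security} is, up to a factor of two, the criterion of
Winter \cite{W17}. Guha \textit{et al}.\ require the posterior distribution of
$M$ to be nearly uniform for each outcome $y$, which is more restrictive. Our
upper bounds use only $I_{\mathrm{acc}}(M;E^n)=o(n)$, so they hold for both
definitions. Statements that a capacity is positive refer to
\eqref{eq:security}.
\end{remark}

The private capacity of a finite-dimensional channel is \cite{D05,CWY04}
\begin{equation}\label{eq:P}
P(\cN)=\sup_n\frac1n\sup\,\bigl[I(X;B^n)-I(X;E^n)\bigr],
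\end{equation}
where the inner supremum is over ensembles $\{p(x),\rho_x\}$ on $A^n$. It is a
continuous function of $\cN$ \cite{LS09}. Every private code is a weak locking
protocol, and together with the converse theorem of Ref.~\cite{G14} this gives
\begin{equation}\label{eq:old}
P(\cN)\le L_W(\cN)\le\lim_{n\to\infty}\frac1n\sup\,
\bigl[I(X;B^n)-I_{\mathrm{acc}}(X;E^n)\bigr].
\end{equation}
The first inequality can be strict. In particular, there are finite-dimensional
channels with $P=0<L_W$ \cite[Section~4]{W17}.

\section{An upper bound on the weak locking capacity}\label{sec:main}

Let $F$ be the result of passing the environment of $\cN$ through $\cE_\delta$,
and define
\[
P_\delta(\cN)\equiv\sup_n\frac1n\sup\,\bigl[I(X;B^n)-I(X;F^n)\bigr].
\]
This is the private capacity of the wiretap channel from $A$ to $BF$.

\begin{theorem}\label{thm:main}
Let $\cN$ be a channel between finite-dimensional systems $A$ and $B$, and let
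$\delta\in(0,1)$. There is a constant $c$, depending only on $\delta$, $\dim A$,
and $\dim B$, such that for all $\kappa\ge0$,
\[
L_W(\cN,\kappa)\le c\,f\bigl(P_\delta(\cN)+\kappa\bigr).
\]
If $P_\delta(\cN)=0$, then $L_W(\cN)=0$. In that case, every sequence of codes
with vanishing decoding error and sublinear key admits measurements of $E^n$
with $H(M|Y)=o(n)$.
\end{theorem}

We derive this from a more general statement that also covers bosonic channels.

\subsection{Unlocking a message by repeated measurement}

\begin{definition}[Rigid splitting]\label{def:rigid}
A splitting of $\cN$ is an isometric extension $V_{A\to BWGF}$ whose environment
is divided into three systems $W$, $G$, $F$. We call $BWGF$ a site and write
$\Pi=VV^\dagger$. The splitting is $\gamma$-rigid if there are projectors $\Pi'$
on $BWG$ and $\Pi''$ on $GF$ such that $\Pi'V=\Pi''V=V$ and
\begin{equation}\label{eq:rigid}
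I-\Pi\le\gamma\bigl[(I-\Pi')+(I-\Pi'')\bigr].
\end{equation}
The advantage of the splitting is
$\pi(V)\equiv\sup_n\frac1n\sup\,[I(X;B^n)-I(X;F^n)]$.
\end{definition}

Eve will use only $G$ and $F$. The system $F$ is the part that competes with
Bob's output, and $G$ is her surplus. The system $W$ is lost to both parties and
may be trivial. Rigidity says that membership in the range of $V$ can be checked
by two overlapping tests.

We consider two kinds of splitting. In a \textit{finite} splitting all systems
are finite-dimensional. In an \textit{optical} splitting each system is one
bosonic mode, and $V$ acts on coherent states as
\begin{equation}\label{eq:optical}
V\ket{\alpha}=\ket{\sqrt{\eta_B}\,\alpha}_B\ket{\sqrt{\eta_W}\,\alpha}_W
\ket{\sqrt{\eta_G}\,\alpha}_G\ket{\sqrt{\eta_F}\,\alpha}_F ,
\end{equation}
with transmissivities that sum to one. In the optical case, input ensembles on
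$A^n$ are required to have mean photon number at most $nN_S<\infty$, and $\hat
N$ denotes the total photon number of a site. In the finite case we put $\hat
N=I$ and $N_S=1$. In this subsection and the appendices, $c$ denotes a constant
that may change from line to line and depends only on $\gamma$ and on the
dimensions (finite case) or $N_S$ (optical case). In both cases $[\Pi,\hat
N]=0$. Since $g(N)\le cN^{1/4}$, every state of a site obeys
\begin{equation}\label{eq:entropy}
H(D)\le c\,\langle\hat N\rangle^{1/4}\qquad\text{for }D\in\{B,G,F\}.
\end{equation}

\begin{theorem}\label{thm:unlock}
Let $V$ be a finite or optical $\gamma$-rigid splitting, and let $0<t\le1$.
Suppose that an ensemble $\{p(x),\rho_x\}$ on $A^n$ satisfies
\[
\tfrac1nH(X|B^n)+\pi(V)\le t .
\]
Then there is a measurement of $G^nF^n$ whose outcome satisfies
$H(X|Y)\le c\,n f(t)$.
\end{theorem}

The proof uses two lemmas, which are proved in the appendices. The first
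provides a measurement that hardly depends on a system if that system carries
little additional information.

\begin{lemma}\label{lem:instrument}
To every finite-dimensional classical-quantum state $\rho_{XD}$ one can assign
an instrument $\cI^D$ on $D$, with outcome $\hat X$, so that the following hold.
\begin{enumerate}
\item[(a)] When $\cI^D$ is applied to $\rho_D$, the resulting state of $\hat XD$
is a copy of $\rho_{XD}$. In particular, the marginal on $D$ is preserved.
\item[(b)] For every state $\rho_{XDGZ}$ that is classical on $X$, the
instruments assigned to $\rho_{XD}$ and $\rho_{XDG}$ satisfy
\[
\tfrac12\bigl\|\cI^{D}(\rho_{XDGZ})-\cI^{DG}(\rho_{XDGZ})\bigr\|_1
\le\sqrt{I(X;G|D)} .
\]
\item[(c)] If $D$ contains a classical register, then $\cI^D$ does not alter its
value.
\end{enumerate}
\end{lemma}

The second lemma extends the comparison between $F$ and $B$ to states that are
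only locally close to channel outputs.

\begin{lemma}\label{lem:repair}
Let $V$ be a finite or optical splitting. Let $\omega$ be a state of classical
registers $XY$ and $n$ sites, with bounded photon number in the optical case.
Suppose that $\frac1n\sum_i\Tr\{\omega\hat N_i\}\le N_S$, and put
$\epsilon=\frac1n\sum_i\Tr\{\omega(I-\Pi_i)\}$. Then
\[
H(X|F^nY)_\omega\le H(X|B^nY)_\omega+n\pi(V)+c\,n\,\epsilon^{1/4}.
\]
\end{lemma}

The way in which Eve chooses her systems below adapts the area theorem for
erasure codes (see Ref.~\cite{K17}). It is also related to chain-rule arguments
for the emergence of classical information \cite{BPH15}.

\begin{proof}[Proof of Theorem~\ref{thm:unlock}]
By \eqref{eq:entropy}, $H(X)\le H(X|B^n)+H(B^n)\le cn$. We may therefore assume
that $t$ is smaller than any given constant.

In the optical case we may also assume that the photon number is bounded. To see
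this, project each $\rho_x$ onto total photon number at most some cutoff, and
replace the rejected part by the vacuum. This does not increase the mean photon
number. As the cutoff grows, $H(X|B^n)$ converges, and $H(X|Y)$ converges
uniformly over measurements, because $X$ is finite \cite{AF04}. It is thus
enough to treat a truncated ensemble with $2t$ in place of $t$, and
$f(2t)\le cf(t)$.

Fix an integer $J\ge1$. Eve performs up to $J$ rounds. Let $\omega^j$ be the
global state after $j$ rounds, and let $Y_j$ be the list of her outcomes so far.
The state $\omega^0$ is the channel output together with $X$, and $Y_0$ is
empty. In round $j+1$ she applies the instrument that
Lemma~\ref{lem:instrument} assigns to $\omega^j_{XD}$, where
\[
D=F^nG_{S_{j+1}}Y_j .
\]
The sets $S_j$ are chosen below, with $S_0=\emptyset$. They depend on the
ensemble but not on the outcomes.

Each round preserves the marginal on $D$, by Lemma~\ref{lem:instrument}(a), and
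also the marginal on the complement of $D$. Hence the state of $XB^n$ never
changes, and neither does the state of any single system $B_i$, $W_i$, $G_i$, or
$F_i$. In particular, all the $\omega^j$ have finite-dimensional support and
obey the photon number constraint. The quantity
\[
\bar h\equiv\frac1n\sum_i\bigl[H(G_i)+H(F_i)\bigr]\le c
\]
is the same in every round. We track
\[
u_j\equiv\frac1nH(X|F^nY_j)_{\omega^j},\qquad
m_j\equiv\frac1n\sum_i\Tr\bigl\{\omega^j[(I-\Pi_i')+(I-\Pi_i'')]\bigr\}.
\]
Initially $m_0=0$. Since $H(X|B^nY_j)_{\omega^j}\le H(X|B^n)_{\omega^0}$,
Lemma~\ref{lem:repair} and \eqref{eq:rigid} give
\begin{equation}\label{eq:u}
u_j\le t+c_0\,m_j^{1/4}
\end{equation}
for a constant $c_0$.

\medskip\noindent\textit{Choice of $S_{j+1}$.}
For $S\subseteq\{1,\dots,n\}$, define
\begin{align*}
\varphi(S)&\equiv H(X|F^nG_SY_j)_{\omega^j},\\
\Delta_i(S)&\equiv\varphi(S\setminus\{i\})-\varphi(S\cup\{i\})
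=I(X;G_i|F^nG_{S\setminus\{i\}}Y_j)_{\omega^j}\ge0 .
\end{align*}
We have $0\le\varphi(S)\le nu_j$. For $s\in[0,1]$, let $\mathbb E_s$ denote the
expectation over a random set $S$ that contains each $i$ independently with
probability
\[
q_i=(1-1/J)\,\mathbf 1[i\in S_j]+s/J .
\]
The expectation of $\varphi$ is multilinear in the $q_i$, and its derivative
with respect to $q_i$ is $-\mathbb E_s\Delta_i$. Therefore
\[
\int_0^1\mathbb E_s\sum_i\Delta_i(S)\,ds
=J\,(\mathbb E_0\varphi-\mathbb E_1\varphi)\le Jnu_j .
\]
Also, each $i$ lies in the symmetric difference $S\triangle S_j$ with
probability at most $1/J$. Take $s$ uniformly at random and apply Markov's
inequality twice. This shows that some set $S_{j+1}$ satisfies both
\begin{equation}\label{eq:choice}
\sum_i\Delta_i(S_{j+1})\le3Jnu_j
\qquad\text{and}\qquad
\sum_{i\in S_{j+1}\triangle S_j}H(G_i)\le\frac{3n\bar h}{J}.
\end{equation}

\medskip\noindent\textit{Each round is locally gentle.}
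Fix a site $i$, and consider the two instruments assigned to
\[
F^nG_{S_{j+1}\setminus\{i\}}Y_j
\qquad\text{and}\qquad
F^nG_{S_{j+1}\cup\{i\}}Y_j .
\]
The first does not act on $B_iW_iG_i$, so it preserves the expectation of
$\Pi_i'$. The second preserves the marginal on $G_iF_i$, so it preserves the
expectation of $\Pi_i''$. Eve's actual instrument is one of the two. It thus
preserves one of these expectations exactly, and by
Lemma~\ref{lem:instrument}(b) it changes the other by at most
$\sqrt{\Delta_i(S_{j+1})}$. Averaging over $i$ and using \eqref{eq:choice}, we
find
\begin{equation}\label{eq:m}
m_{j+1}\le m_j+\sqrt{3Ju_j}.
\end{equation}
Choose $c_1\ge1$ with $1+c_0(3c_1)^{1/8}\le c_1$. We claim that
\begin{equation}\label{eq:ubound}
u_j\le c_1J\,t^{8^{-j}}\qquad(0\le j\le J).
\end{equation}
For $j=0$ this follows from \eqref{eq:u}. If it holds for all indices below $j$,
then \eqref{eq:m} and $t\le1$ give $m_j^2\le3c_1J^4\,t^{8^{-(j-1)}}$. Then
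\eqref{eq:u} gives $u_j\le[1+c_0(3c_1J^4)^{1/8}]\,t^{8^{-j}}$, which proves the
claim.

\medskip\noindent\textit{Each round lowers Eve's entropy.}
Put $\Phi_j\equiv H(F^nG_{S_j}|Y_j)_{\omega^j}$. Then $\Phi_j\ge0$ because $Y_j$
is classical, and $\Phi_0\le n\bar h$. Moreover,
\begin{align*}
\Phi_{j+1}&=H(F^nG_{S_{j+1}}|XY_j)_{\omega^j}\\
&=H(F^nG_{S_{j+1}}|Y_j)_{\omega^j}-I(X;F^nG_{S_{j+1}}|Y_j)_{\omega^j}\\
&\le\Phi_j+\frac{3n\bar h}{J}-I(X;F^n|Y_j)_{\omega^j}.
\end{align*}
The first equality is Lemma~\ref{lem:instrument}(a), with $Y_{j+1}=(Y_j,\hat
X)$. For the inequality, adding or removing $G_i$ changes a conditional entropy
by at most $H(G_i)$, so \eqref{eq:choice} controls the first term. Data
processing controls the second. Summing over $j=0,\dots,J-1$ shows that
$I(X;F^n|Y_j)_{\omega^j}\le4n\bar h/J$ for some $j<J$.

Eve stops after that round and outputs $Y=Y_j$. The whole procedure is a
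measurement of $G^nF^n$, and by \eqref{eq:ubound},
\[
\frac1nH(X|Y)=\frac1nI(X;F^n|Y_j)_{\omega^j}+u_j
\le\frac{4\bar h}{J}+c_1J\,t^{8^{-J}}.
\]
Finally, let $\ell=\ln(1/t)$ and $J=\lfloor\frac13\ln\ell\rfloor$. Then
$t^{8^{-J}}\le\exp(-\ell^{1-\ln2})$, and the right-hand side is at most $cf(t)$
for small $t$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $V$ be a finite or optical $\gamma$-rigid splitting. Consider a sequence of
protocols with $\varepsilon\to0$ and key rate at most $\kappa$, for which
\eqref{eq:security} is required only for measurements of $G^nF^n$. Its limiting
rate is at most $cf(\pi(V)+\kappa)$. If $\pi(V)=\kappa=0$, then reliability
alone implies that $H(M|Y)=o(n)$ for suitable measurements of $G^nF^n$.
\end{corollary}

\begin{proof}
Fano's inequality gives $H(M|B^nK)\le\ln2+\varepsilon nR$. Since
$I(M;B^n|K)\le H(B^n)\le cn$, the limiting rate is at most $c$. This settles the
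case $\pi(V)+\kappa\ge1$. Otherwise, observe that
\[
H(M|B^n)\le\ln|\mathcal K|+H(M|B^nK)\le n\kappa+o(n).
\]
Apply Theorem~\ref{thm:unlock} with $X=M$ to the states $|\mathcal
K|^{-1}\sum_k\rho_{m,k}$. We obtain measurements with
$H(M|Y)\le cnf(\pi(V)+\kappa+o(1))$, which proves the last assertion. On the
other hand, \eqref{eq:security} and the continuity of entropy imply
$H(M|Y)\ge(1-\varepsilon)nR-\ln2$. Comparing the two bounds proves the first
assertion.
\end{proof}

\subsection{Every finite-dimensional channel has a rigid splitting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V_0$ be an isometric extension of $\cN$ with $\dim E=\dim A\dim B$. Let $W$
be trivial, and let $G$ and $F$ be copies of $E\oplus\mathbb C\ket{\bot}$.
Define an isometry $U_{E\to GF}$ by
\[
U\ket{v}=\sqrt\delta\,\ket{v}_G\ket{\bot}_F+\sqrt{1-\delta}\,\ket{\bot}_G\ket{v}_F ,
\]
and put $V=UV_0$. The channel from $E$ to $F$ is $\cE_\delta$, so
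$\pi(V)=P_\delta(\cN)$.

Take $\Pi''=UU^\dagger$. On $BG=(B\otimes E)\oplus(B\otimes\ket{\bot})$, take
$\Pi'=V_0V_0^\dagger\oplus I$. Both projectors fix the range of $V$, and
\[
U^\dagger(I-\Pi')U=\delta\,(I-V_0V_0^\dagger).
\]
For every vector $\psi$ of the site we therefore have
\begin{align*}
\|(I-\Pi)\psi\|^2
&=\|(I-\Pi'')\psi\|^2+\|(I-V_0V_0^\dagger)U^\dagger\psi\|^2\\
&=\|(I-\Pi'')\psi\|^2+\delta^{-1}\|(I-\Pi')\Pi''\psi\|^2\\
&\le(1+2/\delta)\|(I-\Pi'')\psi\|^2+(2/\delta)\|(I-\Pi')\psi\|^2 .
\end{align*}
The last line uses $\Pi''\psi=\psi-(I-\Pi'')\psi$. So $V$ is $(3/\delta)$-rigid,
and Corollary~\ref{cor:rate} gives the theorem.
\end{proof}

\begin{remark}
Corollary~\ref{cor:rate} also recovers the theorem of Ref.~\cite{G14} on
entanglement-breaking channels. Such a channel is obtained by restricting an
isometry $\ket{y}\mapsto\ket{\phi_y}_B\ket{y}_G\ket{y}_F$ to a subspace of
inputs. This isometry has advantage zero. It is $1$-rigid, with the commuting
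projectors $\Pi'=\sum_y\proj{\phi_y}\otimes\proj{y}$ and
$\Pi''=\sum_y\proj{y}\otimes\proj{y}$.
\end{remark}

\subsection{Locking and private communication have the same threshold}

Fix a state $\sigma$ on $B$, and write
\[
\cN_\delta(\rho)\equiv(1-\delta)\cN(\rho)+\delta\Tr\{\rho\}\sigma .
\]
This describes added erasure when $\sigma$ is a flag, and added depolarization
when $\sigma$ is maximally mixed.

\begin{theorem}\label{thm:threshold}
Let $A$ and $B$ be finite-dimensional.
\begin{enumerate}
\item[(a)] For every channel $\cN$ and every $\delta\in(0,1)$, with $c$ as in
Theorem~\ref{thm:main},
\[
L_W(\cN_\delta,\kappa)\le c\,f\bigl(P(\cN)+\kappa\bigr).
\]
In particular, $P(\cN)=0$ implies $L_W(\cN_\delta)=0$.
\item[(b)] For every channel $\cN$,
$\inf\{\delta\in[0,1]:L_W(\cN_\delta)=0\}=\inf\{\delta\in[0,1]:P(\cN_\delta)=0\}$.
\item[(c)] Outside a nowhere dense set of channels of Lebesgue measure zero,
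$L_W(\cN)>0$ if and only if $P(\cN)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B$ and $E$ be the output and the environment of $\cN$. The output of
$\cN_\delta$ can be produced from $\cE_\delta(B)$, and the environment of
$\cN_\delta$ contains $E$. Let $S$ contain each index independently with
probability $1-\delta$. By data processing, for any ensemble on $A^n$ the
difference that defines $P_\delta(\cN_\delta)$ is at most
\[
\mathbb E\bigl[I(X;B_S)-I(X;E_S)\bigr]\le\mathbb E|S|\,P(\cN)\le nP(\cN).
\]
Here we applied \eqref{eq:P} to each fixed $S$. So
$P_\delta(\cN_\delta)\le P(\cN)$, and (a) follows from Theorem~\ref{thm:main}.
Part (b) follows from (a), from $P\le L_W$, and from
$(\cN_\delta)_{\delta'}=\cN_{\delta+\delta'-\delta\delta'}$.

For (c), let $\mathcal Z$ be the compact set of channels with $P=0$, and let
$\mathcal Z_\delta$ be its image under $\cN\mapsto\cN_\delta$. By (a), $L_W$
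vanishes on $\mathcal Z_\delta$, and hence $\mathcal Z_\delta\subseteq\mathcal
Z$. Every exceptional channel thus lies in $\mathcal Z\setminus\mathcal
Z_\delta$ for all $\delta\in(0,1)$. If the affine space spanned by the channels
has dimension $\nu$, then this set has volume
$[1-(1-\delta)^\nu]\operatorname{vol}(\mathcal Z)$, which tends to zero with
$\delta$. Moreover, each interior point of $\mathcal Z$ belongs to $\mathcal
Z_\delta$ for small $\delta$. The exceptional channels therefore lie on the
boundary of the closed set $\mathcal Z$, which is nowhere dense.
\end{proof}

\subsection{Discontinuity and superactivation}

\begin{corollary}\label{cor:discont}
The weak locking capacity is not a continuous function of the channel, even for
fixed finite input and output dimensions.
\end{corollary}

\begin{proof}
Take a channel with $P(\cN)=0<L_W(\cN)$ from Ref.~\cite{W17}. Then
$\cN_\delta\to\cN$ as $\delta\to0$, while $L_W(\cN_\delta)=0$ for all
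$\delta>0$.
\end{proof}

The same channel shows that Theorem~\ref{thm:main} fails at $\delta=0$, and that
the exceptional set in Theorem~\ref{thm:threshold}(c) can be nonempty. The next
result confirms, for the weak locking capacity, the non-additivity that was
suspected in Ref.~\cite{G14}.

\begin{corollary}
There are finite-dimensional channels $\mathcal A$ and $\mathcal B$ with
$L_W(\mathcal A)=L_W(\mathcal B)=0$ and $L_W(\mathcal A\otimes\mathcal B)>0$.
\end{corollary}

\begin{proof}
Zhu and Wang \cite[Theorem~1]{ZW26} give a four-level channel $\cN$ with
$P(\cN)=0$ and $P(\cN\otimes\cE_{1/2})>0$. Here $\cE_{1/2}$ acts on a qubit and
has $P(\cE_{1/2})=0$. Put $\mathcal A=\cN_\delta$ and $\mathcal
B=(\cE_{1/2})_\delta$. Both have $L_W=0$ by Theorem~\ref{thm:threshold}(a). By
the continuity of $P$, we have $L_W(\mathcal A\otimes\mathcal B)\ge P(\mathcal
A\otimes\mathcal B)>0$ for small $\delta>0$.
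\end{proof}

\subsection{Examples}

\begin{example}[Erasure channel]
Consider $\cE_p$ in dimension $d\ge2$. For $p>1/2$ we have
$\cE_p=(\cE_{1/2})_{2p-1}$ with $\sigma=\proj{\bot}$. Since $P(\cE_{1/2})=0$,
\[
L_W(\cE_p)=0\qquad\text{for all }p>1/2 .
\]
For $p<1/2$ we have $L_W(\cE_p)\ge P(\cE_p)\ge(1-2p)\ln d>0$, so the threshold
is exactly $1/2$.

Compare this with the upper bound in \eqref{eq:old}. Let $d$ be prime. At each
channel use, send a uniformly random one of the $r=d(d+1)$ vectors $\psi_x$ in a
complete set of mutually unbiased bases. Then $I(X^n;B^n)=n(1-p)\ln d$. These
vectors form a $2$-design \cite{KR05}, which means that the average of
$\proj{\psi_x}^{\otimes2}$ is $2/r$ times the projector onto the symmetric
subspace. A rank-one measurement outcome on $A^n$, given by a unit vector
$\phi$, produces the posterior $q(x^n)=(d/r)^n|\langle\phi|\psi_{x^n}\rangle|^2$.
The design property gives $\sum_{x^n}q(x^n)^2\le(2/r)^n$. Hence
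$I_{\mathrm{acc}}(X^n;E^n)\le I_{\mathrm{acc}}(X^n;A^n)\le n\ln2$, and the upper
bound in \eqref{eq:old} is at least
\[
(1-p)\ln d-\ln2 .
\]
It is thus within one bit of the classical capacity $(1-p)\ln d$, even when the
weak locking capacity is zero.
\end{example}

\begin{example}[Depolarizing channel]
Consider $\rho\mapsto(1-p)\rho+pI/d$. At $p=d/(2d+2)$ this channel is a marginal
of the optimal symmetric cloner \cite{W98}. The environment can then simulate
the output, so the private capacity is zero. By
Theorem~\ref{thm:threshold}(a), the weak locking capacity is zero for all
$p>d/(2d+2)$, and hence so is the strong locking capacity. The channel is
entanglement-breaking only for $p\ge d/(d+1)$, which is twice as much noise. In
particular, the locking capacities of the memoryless depolarizing and erasure
channels do not in general equal their classical capacities, a possibility left
open in Ref.~\cite{G14}.
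\end{example}

\begin{example}[Symmetric subspaces]
Let $\mathcal S_k$ take a state on the symmetric subspace of $k$ qudits and
output the first qudit. Winter's channels with $P=0<L_W$ are of the form
$\mathcal S_2$, and he expected $L_W(\mathcal S_k)>0$ for all $k$ \cite{W17}. In
fact $L_W(\mathcal S_k)=0$ for every $k\ge3$. Let $G$ be the second qudit and
$F$ the last $k-2$ qudits, so that $\pi(V)=0$. Let $\Pi'$ and $\Pi''$ be the
projectors onto the symmetric subspaces of $BG$ and $GF$. The corresponding
permutations generate the full symmetric group, so $(I-\Pi')+(I-\Pi'')$ has
kernel equal to the range of $\Pi$. In finite dimensions this implies
\eqref{eq:rigid} for some $\gamma$, and Corollary~\ref{cor:rate} applies.
\end{example}

\section{Upper bounds on the locking capacity of bosonic channels}
\label{sec:bosonic}

In this section, all protocols have mean input photon number at most
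$N_S<\infty$ per channel use, averaged over message and key. For coherent-state
encodings on the pure-loss channel with transmissivity $\eta<1/2$, Guha
\textit{et al}.\ bounded the weak locking capacity by
$g((1-\eta)N_S)-\ln(1+(1-\eta)N_S)$ \cite{G14}. We replace this bound by zero
and remove the restriction on the encoding. Eve need not even collect all of the
lost light.

\begin{theorem}\label{thm:loss}
Suppose that a pure-loss channel delivers a fraction $\eta$ of the light to Bob
and a fraction $\eta_E$ to Eve, with $0<\eta<\eta_E\le1-\eta$. For arbitrary
encodings, the locking rate achievable against Eve with key rate $\kappa$ is at
most $cf(\kappa)$, where $c$ depends only on $\eta$, $\eta_E$, and $N_S$. In
particular, the weak locking capacity of the pure-loss channel is zero for every
$\eta<1/2$.
\end{theorem}

\begin{proof}
Eve divides her mode with a beamsplitter. This gives the optical splitting
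\eqref{eq:optical} with
\[
\eta_B=\eta_F=\eta,\qquad\eta_G=\eta_E-\eta>0,\qquad\eta_W=1-\eta-\eta_E .
\]
The channels to $B$ and to $F$ coincide, so $\pi(V)=0$. By
Corollary~\ref{cor:rate}, it remains to prove rigidity.

The site is the Fock space over $\mathbb C^4$, with one-photon basis
$e_B,e_W,e_G,e_F$. The range of $V$ is the Fock space over the line spanned by
$a=(\sqrt{\eta_B},\sqrt{\eta_W},\sqrt{\eta_G},\sqrt{\eta_F})$. Let $\Pi'$ and
$\Pi''$ project onto the Fock spaces over
\[
\operatorname{span}\{a,e_F\}\qquad\text{and}\qquad
\operatorname{span}\{a,e_B,e_W\},
\]
respectively. Both fix the range of $V$. The first acts trivially on $F$, and
the second acts trivially on $BW$.

Since $\eta_G>0$, the vector $e_F$ is not in the second span. The two spans
therefore intersect exactly in $\mathbb Ca$. Let $p'$ and $p''$ project onto
their parts orthogonal to $a$. Then $\theta\equiv\|p'p''\|<1$.

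Write the site as the tensor product of the Fock spaces over $\mathbb Ca$ and
over $a^\perp$. On the sector with $k$ photons in $a^\perp$, the projectors
$\Pi'$ and $\Pi''$ act as $I\otimes(p')^{\otimes k}$ and
$I\otimes(p'')^{\otimes k}$. The sector $k=0$ is the range of $\Pi$. On each
sector with $k\ge1$,
\[
\|\Pi'+\Pi''\|\le1+\|\Pi'\Pi''\|\le1+\theta^k\le1+\theta ,
\]
where the first inequality holds for any two projectors. This is
\eqref{eq:rigid} with $\gamma=1/(1-\theta)$.
\end{proof}

\begin{remark}
For $\eta>1/2$ and $N_S>0$, the private rate $g(\eta N_S)-g((1-\eta)N_S)>0$ is
achievable \cite{WHG12}. The threshold $\eta=1/2$ for weak locking is therefore
exact.
\end{remark}

\begin{corollary}
The thermal-noise channel with transmissivity $\eta\in(0,1)$ and environment
photon number $N_B$ has zero weak locking capacity whenever
$\eta-(1-\eta)N_B<1/2$.
\end{corollary}

\begin{proof}
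Put $\eta'=\eta-(1-\eta)N_B$. If $\eta'>0$, the channel is a quantum-limited
amplifier of gain $\eta/\eta'$ followed by a pure-loss channel of transmissivity
$\eta'$. Absorb the amplifier into the encoder, which keeps the mean photon
number finite. The full environment contains the environment of the pure-loss
channel, so Theorem~\ref{thm:loss} applies. If $\eta'\le0$, the channel is
obtained by adding Gaussian noise to the output of a thermal channel with
$0<\eta'<1/2$. Processing the output cannot increase $L_W$, since Bob can do it
himself and it only enlarges the environment.
\end{proof}

This range includes the entanglement-breaking thermal channels, for which
$\eta'\le0$. Their locking capacity was left open in Ref.~\cite{G14}. That paper
also bounded the strong locking capacity with coherent-state encodings by
$g(N_S)-\ln(1+N_S)$. Any amount of loss reduces this capacity to zero.

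\begin{corollary}
If the codewords are coherent states or mixtures of coherent states, then the
strong locking capacity of the pure-loss channel is zero for every $\eta<1$.
\end{corollary}

\begin{proof}
We may assume $\eta>0$. For a codeword $\ket{\alpha^n}$, the security condition
concerns the state $\ket{\alpha^n}$, and the decoding condition concerns
$\ket{\sqrt\eta\,\alpha^n}$. These are exactly the states of the environment and
the receiver when $\ket{\sqrt{1+\eta}\,\alpha^n}$ is sent through a pure-loss
channel of transmissivity $\eta/(1+\eta)<1/2$. The same rescaling applies to
mixtures. We obtain a weak locking protocol for that channel with mean photon
number at most $2N_S$, and Theorem~\ref{thm:loss} applies.
\end{proof}

\section{Conclusion}

We have bounded the weak locking capacity in terms of a private capacity against
a slightly weakened eavesdropper. For almost every finite-dimensional channel,
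this shows that locking with a sublinear key is possible at a positive rate
exactly when private communication is. It gives the exact thresholds for the
erasure channel and, under a photon number constraint, for the pure-loss
channel. Beyond these thresholds, every positive locking rate requires a key of
length proportional to that of the message.

Several questions remain. Our results do not decide in general which channels on
the boundary of the set $\{P=0\}$ can lock information. The function $f$ decays
very slowly, and we do not know whether it can be replaced by a linear function.
The attack is collective, uses a quantum memory for the whole block, and is not
claimed to be efficient. It therefore does not affect schemes whose security
rests on limits to Eve's storage. It also does not cover protocols with
classical feedback, or bosonic protocols without a photon number constraint.

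\appendix

\section{A measurement that is stable under adding a system}

This appendix proves Lemma~\ref{lem:instrument}. The POVM underlying the
instrument is the logarithmic variant of the pretty good measurement due to
Beigi and Tomamichel \cite{BT24}. The quadratic form below is the one in
Kosaki's variational formula for relative entropy \cite{K86}; see also Petz's
proof of monotonicity \cite{P03}. The lemma is close in spirit to the
recoverability bounds for pretty good instruments in Ref.~\cite{W15}.

\begin{proof}[Proof of Lemma~\ref{lem:instrument}]
Write $\rho_{XD}=\sum_x\proj{x}\otimes\tau_x$ and $\rho=\sum_x\tau_x$. For a
fixed $x$, let $\tau_x=\sum_a\lambda_aP_a$ and $\rho=\sum_b\mu_bQ_b$ be the
spectral decompositions, with only the nonzero eigenvalues listed. The projector
$Q=\sum_bQ_b$ satisfies $P_aQ=P_a$, because $\tau_x\le\rho$. For $s>0$, define
\[
T_{x,s}\equiv\sum_{a,b}\frac{\lambda_a}{\lambda_a+s\mu_b}P_aQ_b,
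\qquad
\cI^D_x(\cdot)\equiv\int_0^\infty T_{x,s}(\cdot)T_{x,s}^\dagger\,ds .
\]
The substitution $s=\lambda_au$ gives
\[
\int_0^\infty T_{x,s}^\dagger T_{x,s}\,ds
=\sum_{b,b'}Q_b\tau_xQ_{b'}\int_0^\infty\frac{du}{(1+u\mu_b)(1+u\mu_{b'})} .
\]
The sum of this expression over $x$ is $Q$. We complete the instrument by adding
the Kraus operator $I-Q$ to an arbitrary outcome. That operator annihilates all
the states to which we apply the instrument.

The substitution $u=s\mu_b$ gives
\[
\cI_x^D(\rho)=\sum_{a,a'}P_aQP_{a'}
\int_0^\infty\frac{\lambda_a\lambda_{a'}\,du}{(\lambda_a+u)(\lambda_{a'}+u)}
=\sum_a\lambda_aP_a=\tau_x ,
\]
which proves (a). If $D$ contains a classical register, then all the $P_a$ and
$Q_b$ are block diagonal in it, which proves (c).

For (b), consider the following function of an operator $T$ on $D$:
\[
q^D_{x,s}(T)\equiv s^{-1}\Tr\{(I-T)^\dagger\tau_x(I-T)\}+\Tr\{T\rho T^\dagger\}.
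\]
By construction, $\tau_x(I-T_{x,s})=sT_{x,s}\rho$. The terms linear in $\Lambda$
therefore cancel in the expansion of $q^D_{x,s}(T_{x,s}+\Lambda)$, and
\begin{equation}\label{eq:pyth}
q^D_{x,s}(T_{x,s}+\Lambda)-q^D_{x,s}(T_{x,s})
=s^{-1}\Tr\{\Lambda^\dagger\tau_x\Lambda\}+\Tr\{\Lambda\rho\Lambda^\dagger\}
\ge\Tr\{\Lambda\rho\Lambda^\dagger\}.
\end{equation}
The same relation gives
\[
q^D_{x,s}(T_{x,s})=\Tr\{T_{x,s}\rho\}
=\sum_{a,b}\frac{\lambda_a\mu_b}{\lambda_a+s\mu_b}\Tr\{P_aQ_b\}.
\]
Since $\int_0^\infty[\frac{\lambda\mu}{\lambda+s\mu}-\frac{\lambda}{1+s}]\,ds
=\lambda\ln(\mu/\lambda)$, we conclude that
\begin{equation}\label{eq:kosaki}
\sum_x\int_0^\infty\Bigl[q^D_{x,s}(T_{x,s})-\frac{\Tr\tau_x}{1+s}\Bigr]ds=H(X|D).
\end{equation}

Let $T'_{x,s}$ and $q^{DG}_{x,s}$ be the corresponding objects for $\rho_{XDG}$.
Then $q^{DG}_{x,s}(T\otimes I_G)=q^D_{x,s}(T)$. Let $\psi$ purify
$\rho_{XDGZ}$. Apply \eqref{eq:pyth} on $DG$ with $\Lambda=T_{x,s}\otimes
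I_G-T'_{x,s}$, and then use \eqref{eq:kosaki} for both $D$ and $DG$. This yields
\[
\sum_x\int_0^\infty\bigl\|T_{x,s}\psi-T'_{x,s}\psi\bigr\|^2ds
\le H(X|D)-H(X|DG)=I(X;G|D).
\]
The families $\xi=(T_{x,s}\psi)_{x,s}$ and $\xi'=(T'_{x,s}\psi)_{x,s}$ are unit
vectors in a common Hilbert space. The outputs of the two instruments arise from
them by the same operation, namely dephasing $x$ and discarding $s$ and the
purifying system. Part (b) follows from
$\frac12\|\proj{\xi}-\proj{\xi'}\|_1\le\|\xi-\xi'\|$.
\end{proof}

\section{States that are locally close to channel outputs}

This appendix proves Lemma~\ref{lem:repair}. We use the mixing argument of
Alicki and Fannes \cite{AF04}, in a form that allows a photon number constraint,
and the telescoping argument of Leung and Smith \cite{LS09}.

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Write $\bar\Pi=I-\Pi$. Let $\omega_*$ be the vacuum in the optical case, and any
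state on the range of $\Pi$ in the finite case. Define a channel on one site by
\[
\mathcal R(\sigma)\equiv\Pi\sigma\Pi+\Tr\{\bar\Pi\sigma\}\,\omega_* .
\]
Let $\sigma$ be a state of one site and a further system $Z$. Put
$e=\Tr\{\sigma\bar\Pi\}$ and $N=\Tr\{\sigma\hat N\}$. We first show that, for
$D\in\{B,F\}$,
\begin{equation}\label{eq:onesite}
\bigl|H(D|Z)_\sigma-H(D|Z)_{\mathcal R(\sigma)}\bigr|\le c\,e^{1/4}(1+N^{1/4}).
\end{equation}

For a positive operator $\tau$, let $\mathsf h(\tau)$ be $\Tr\tau$ times the
value of $H(D|Z)$ in the state $\tau/\Tr\tau$. The conditional entropy of a
mixture with weights $q$ and $1-q$ exceeds the average conditional entropy by an
amount between $0$ and $h_2(q)\le2\sqrt{q(1-q)}$. Also, $|H(D|Z)|\le H(D)$.
Together with \eqref{eq:entropy}, these facts show that for positive operators
$\zeta$ and $\tau$ with $\Tr\zeta\le1$,
\begin{equation}\label{eq:add}
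|\mathsf h(\zeta+\tau)-\mathsf h(\zeta)|
\le2(\Tr\tau)^{1/2}+c\,(\Tr\tau)^{3/4}(\Tr\{\tau\hat N\})^{1/4}.
\end{equation}

If $e=0$, then $\mathcal R(\sigma)=\sigma$. Otherwise put $\lambda=\sqrt e$,
$\sigma_0=\Pi\sigma\Pi$, $\sigma_1=\bar\Pi\sigma\bar\Pi$, and
$O=\lambda^{1/2}\Pi-\lambda^{-1/2}\bar\Pi$. Define the positive operators
\[
\tau_1=O\sigma O,\qquad
\tau_2=\lambda\sigma_0+(1+1/\lambda)\sigma_1,\qquad
\tau_3=\omega_*\otimes(\sigma_1)_Z .
\]
They satisfy
\[
\sigma+\tau_1=\sigma_0+\tau_2,\qquad\mathcal R(\sigma)=\sigma_0+\tau_3 .
\]
Each has $\Tr\tau_k\le3\lambda$. Each also has $\Tr\{\tau_k\hat N\}\le
2N/\lambda$, because $[\Pi,\hat N]=0$. Three applications of \eqref{eq:add} now
bound the left side of \eqref{eq:onesite} by $c\lambda^{1/2}(1+N^{1/4})$, as
claimed.

Next apply $\mathcal R$ to the sites of $\omega$ one at a time, and let
$\tilde\omega$ be the final state. Just before step $i$, site $i$ has the same
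marginal as in $\omega$. Call its parameters $e_i$ and $N_i$. Step $i$ does not
change the joint marginal of the other systems. Writing $D_{\ne i}$ for the
systems $D_l$ with $l\ne i$, we have
\[
H(X|D^nY)=H(X|D_{\ne i}Y)+H(D_i|D_{\ne i}XY)-H(D_i|D_{\ne i}Y).
\]
In step $i$ the first term is unchanged, and \eqref{eq:onesite} controls the
other two. Summing over $i$ and using H\"older's inequality gives, for
$D\in\{B,F\}$,
\[
\bigl|H(X|D^nY)_\omega-H(X|D^nY)_{\tilde\omega}\bigr|
\le c\sum_ie_i^{1/4}(1+N_i^{1/4})\le c\,n\,\epsilon^{1/4}.
\]

Finally, $\tilde\omega$ is supported on the range of $V^{\otimes n}$.
Conditioned on any value of $Y$, it is therefore the output of an ensemble on
$A^n$. The definition of $\pi(V)$ gives
\[
H(X|F^nY)_{\tilde\omega}-H(X|B^nY)_{\tilde\omega}
=I(X;B^n|Y)_{\tilde\omega}-I(X;F^n|Y)_{\tilde\omega}\le n\pi(V).
\]
The last two displays prove the lemma.
\end{proof}

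\end{document}
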